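# Information mechanics: completeness and rigidity in the many-copy limit

Claude

*Autonomous unpublished manuscript*

Entropy and Fisher information have been proposed as the state coordinates of inference, but it is not known whether they decide which beliefs can be turned into which. This work studies that question for $n$ independent copies of a belief with finite moments, whose surprisal has bounded derivatives from the second order on. A recoding is a volume-preserving diffeomorphism, assisted by one auxiliary variable, that commutes with translations along a random subspace of dimension $k\ge1$. Errors must vanish in total variation. For $k\le n^{1-\varepsilon}$, observation followed by recoding turns any prior into any posterior with no larger entropy and strictly larger Fisher information. The corresponding weak inequalities are necessary, and the criterion can fail when $k$ is proportional to $n$. Recoding alone has three regimes. For $k=o(n^{1/2})$, entropy and Fisher information are complete invariants, and the information potential Φ is complete up to scale. Beyond this, for $k=o(n^{2/3})$, the complete invariants are entropy and the distribution of the surprisal Hessian. For larger $k$, non-degenerate analytic beliefs are equivalent only when they are translates.

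## Introduction

Evidence lowers the expected entropy $H$ of a belief and raises its expected Fisher information $J$. Isomura [1] proposed that these are the only robust conservation relations of inference, and that they furnish a two-coordinate state space for beliefs on $\mathbb R^N$. Their scale-invariant combination,

$$\Phi=H+\frac N2\log\frac{J}{2\pi eN},\tag{1}$$

is the deficit in Stam's inequality [2] and was interpreted as the logarithm of a number of modes. The selection of $H$ and $J$ rests there on a spectral noise model for linear statistics. The mode count is derived for well-separated Gaussian mixtures.

In thermodynamics, state coordinates are justified by a converse: they determine which transformations are possible [3]. For entropy alone, Ornstein's isomorphism theorem is such a converse [4]. For Fisher information alone, Le Cam's theory provides one in fixed dimension [5], with extensions to sufficiently smooth nonparametric regression [6]. Quantum Fisher information similarly governs certain conversion rates under symmetry [7,8].

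Less is known when the number $k$ of hidden causes grows quickly with the sample size $n$. Gaussian approximation of the whole posterior is available for $k^2\ll n$ [9], and the exponent $2/3$ appears in normal approximation of regression contrasts [10]. Coordinatewise reductions between noise models avoid such restrictions, but inflate the noise [11].

The present work proves a joint converse for $H$ and $J$, for smooth beliefs in the many-copy limit, and locates its range of validity. The main construction appends weak auxiliary observations that make the likelihood approximately an exponential family, independent of the original belief. The main obstruction comes from recovering single-copy curvature from the likelihood of the hidden causes.

# Results

## Recodings and updates

A *regular belief* is a density $p=e^{-S}$ on $\mathbb R^N$ with finite moments of all orders, such that $S$ is smooth and each of its derivatives of order at least two is bounded. Every Gaussian blur of a compactly supported distribution is regular, however multimodal. Write $H[p]=\langle S\rangle$ and $J[p]=\langle|\nabla S|^2\rangle=\langle\Delta S\rangle$.

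For regular beliefs $p,q$ on $\mathbb R^N$, let $P=p^{\otimes n}$ and $Q=q^{\otimes n}$. These are densities on $\mathbb R^d$, where $d=nN$. Hidden causes act by translation along a subspace $V\subset\mathbb R^d$ of dimension $k=k_n\ge1$. The subspace is drawn uniformly, so that no orientation is preferred. All transformations may depend on $V$, and limits hold in probability over $V$.

One further variable serves as a volume reservoir, with density

$$\omega(u)=\frac1{Lu},\qquad 1\le u\le e^L,\qquad L=\frac n{\log n}.\tag{2}$$

This is a classical version of an embezzling state [12]. Its surprisal is $o(n)$, and it must be returned with its original distribution, up to the vanishing error.

A *recoding* is a volume-preserving diffeomorphism $\Psi$ of $\mathbb R^{d+1}$ that commutes with translations by $V\times\{0\}$. The beliefs $p$ and $q$ are *equivalent* if there are recodings with

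$$\mathrm{TV}\big(\Psi_\#(P\otimes\omega),\,Q\otimes\omega\big)\to0,\tag{3}$$

where $\Psi_\#$ denotes push-forward and TV is total variation distance.

The prior $p$ can be *updated* to $q$ if $P\otimes\omega$ admits observations with finitely many outcomes, and a recoding for each outcome, such that the mean TV distance between the recoded posterior and $Q\otimes\omega$ tends to zero.

A recoding preserves surprisal pointwise and commutes with differentiation along $V$. It therefore conserves exactly the whole hierarchy $\langle\Delta_V^mS\rangle$, $m\ge0$, the analogue along $V$ of the projections in [1]. The question is which invariants survive a vanishing error.

## Two inequalities govern belief updating

**Theorem 1.** *Let $p$ and $q$ be regular beliefs on $\mathbb R^N$.*

*(a) If $p$ can be updated to $q$, then*

$$H[q]\le H[p],\qquad J[q]\ge J[p].\tag{4}$$

*(b) If $k\le n^{1-\varepsilon}$ for some $\varepsilon>0$, then $H[q]\le H[p]$ and $J[q]>J[p]$ are sufficient. If $k=o(n^{1/2})$, then (4) is sufficient.*

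*(c) If $\liminf k/n>0$, there are Gaussian beliefs on $\mathbb R^2$ with $H[q]=H[p]$ and $J[q]>J[p]$ such that $p$ cannot be updated to $q$.*

Thus, for $k\le n^{1-\varepsilon}$ and away from the boundary $J[q]=J[p]$, no third law restricts updating. The main step concerns linear regression (see **SI.5** and **SI.6**).

**Theorem 2.** *Let $p$ and $q$ be regular, with $J[q]>J[p]$, and let $k\le n^{1-\varepsilon}$ for some $\varepsilon>0$. There are Markov kernels $K$ on $\mathbb R^d$, commuting with translations along $V$, such that*

$$\sup_{v\in V}\mathrm{TV}\big(K\,Q(\cdot-v),\,P(\cdot-v)\big)\to0.\tag{5}$$

Regression data with noise $q$ can therefore be converted into regression data with noise $p$, on the same design and without knowledge of the coefficients. An arbitrarily small fixed surplus of Fisher information suffices.

## Reversible recoding has three regimes

**Theorem 3.** *Let $p$ and $q$ be regular beliefs on $\mathbb R^N$, with surprisals $S_p$ and $S_q$.*

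*(a) If $k=o(n^{1/2})$, they are equivalent if and only if $H[p]=H[q]$ and $J[p]=J[q]$.*

*(b) If $k=o(n^{2/3})$ and $\limsup k/n^{1/2}>0$, they are equivalent if and only if $H[p]=H[q]$ and the law of $\nabla^2S_p$ under $p$ equals that of $\nabla^2S_q$ under $q$.*

*(c) If $\limsup k/n^{2/3}>0$, equivalence implies that $(\nabla^2S,\nabla^3S)$ has the same joint law under both beliefs. Suppose also that both are real analytic, and that either $p$ is Gaussian or $x\mapsto\nabla^2S_p(x)$ is an immersion at some point. Then they are equivalent if and only if $q$ is a translate of $p$.*

Every sequence $k_n$ falls into one of these cases. For $N=1$, the non-degeneracy condition in (c) is automatic, so the theorem classifies all analytic regular beliefs.

The regimes are distinct. An anisotropic Gaussian and a different rotation of it are equivalent only in the first. An asymmetric analytic belief on the line and its mirror image are equivalent only in the first two. The appearance of curvature as the first obstruction parallels its role in second-order efficiency [13].

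## The information potential as a complete invariant

**Corollary 4.** *Let $p$ and $q$ be regular, and let $k=o(n^{1/2})$.*

*(a) The belief $p$ is equivalent to a dilate of $q$ if and only if $\Phi[p]=\Phi[q]$.*

*(b) Fix $\sigma>0$. Let $Q_n$ be a uniform mixture of $M_n$ Gaussians on $\mathbb R^d$ with covariance $\sigma^2I$, whose centres are at least $n$ apart after projection onto $V^\perp$. If (3) holds with $Q_n$ in place of $Q$, then*

$$\sigma^2=\frac N{J[p]},\qquad \frac1n\log M_n\to\Phi[p].\tag{6}$$

*Conversely, (3) holds for this $\sigma$ and $M_n=\lceil e^{n\Phi[p]}\rceil$.*

Hence $\Phi$ is the exact exponential rate of the number of separated isotropic modes into which a regular belief can be recoded. The belief itself need not be multimodal.

## Discussion

These results give an operational meaning to the two-coordinate description in [1]. For regular beliefs and $k=o(n^{1/2})$, every invariant of equivalence is a function of $H$ and $J$, and every scale-invariant one is a function of $\Phi$. No linearity, locality or additivity of the invariant is assumed. Beyond that range, reversible and irreversible transformations separate. For $n^{2/3}\le k\le n^{1-\varepsilon}$, recoding preserves the entire shape of a non-degenerate analytic belief, while a small gain in Fisher information removes every constraint on shape.

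The statements concern many copies and a random subspace, and the recodings are not claimed to be efficiently computable. The reservoir matters, since without it the variance of the surprisal would also be conserved. Three cases remain open: updating for $k=o(n)$ beyond every power $n^{1-\varepsilon}$, updating with equal Fisher information outside the first regime, and complete invariants for non-analytic or degenerate beliefs in the third regime.

## References

1. Isomura, T. Information mechanics: conservation and assimilation. arXiv:2601.15028 (2026).
2. Stam, A. J. Some inequalities satisfied by the quantities of information of Fisher and Shannon. *Inf. Control* **2**, 101–112 (1959).
3. Lieb, E. H. & Yngvason, J. The physics and mathematics of the second law of thermodynamics. *Phys. Rep.* **310**, 1–96 (1999).
4. Ornstein, D. Bernoulli shifts with the same entropy are isomorphic. *Adv. Math.* **4**, 337–352 (1970).
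5. Le Cam, L. *Asymptotic Methods in Statistical Decision Theory.* Springer (1986).
6. Grama, I. & Nussbaum, M. Asymptotic equivalence for nonparametric regression. *Math. Methods Statist.* **11**, 1–36 (2002).
7. Marvian, I. Operational interpretation of quantum Fisher information in quantum thermodynamics. *Phys. Rev. Lett.* **129**, 190502 (2022).
8. Kazi, S. & Marvian, I. Optimal linear-rate conversion of unknown mixed qubit states via SWAP tests. arXiv:2609.17311 (2026).
9. Katsevich, A. Improved dimension dependence in the Bernstein–von Mises theorem via a new Laplace approximation bound. arXiv:2308.06899 (2023).
10. Portnoy, S. Asymptotic behavior of M estimators of p regression parameters when p²/n is large. II. Normal approximation. *Ann. Statist.* **13**, 1403–1417 (1985).
11. Lou, M., Bresler, G. & Pananjady, A. Computationally efficient reductions between some statistical models. arXiv:2402.07717 (2024).
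12. van Dam, W. & Hayden, P. Universal entanglement transformations without communication. *Phys. Rev. A* **67**, 060302 (2003).
13. Efron, B. Defining the curvature of a statistical problem. *Ann. Statist.* **3**, 1189–1242 (1975).
14. Vershynin, R. *High-Dimensional Probability.* Cambridge University Press (2018).
15. Torgersen, E. N. Comparison of translation experiments. *Ann. Math. Statist.* **43**, 1383–1399 (1972).
16. Bakry, D., Gentil, I. & Ledoux, M. *Analysis and Geometry of Markov Diffusion Operators.* Springer (2014).
17. Palais, R. S. Extending diffeomorphisms. *Proc. Am. Math. Soc.* **11**, 274–277 (1960).
18. Lindeberg, J. W. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. *Math. Z.* **15**, 211–225 (1922).
19. Ledoux, M. & Talagrand, M. *Probability in Banach Spaces.* Springer (1991).

# Supplementary Information

## SI.1 Coordinates and basic estimates

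Translations are recodings, so both beliefs may be centred. Put $j_p=J[p]/N$. The symbol $|\cdot|$ denotes the Euclidean norm, also for tensors, and $\|\cdot\|$ denotes the operator norm. Constants do not depend on $n$.

Since $|S|\le C(1+|x|^2)$, the surprisal has finite variance. Integrating $S(x-y)\le S(x)-y\cdot\nabla S(x)+C|y|^2$ gives $\langle e^{y\cdot\nabla S}\rangle\le e^{C|y|^2}$.

A recoding for $V$ is also one for a random subspace of $V$. Hence $k$ may be lowered when proving necessary conditions. Nearly optimal recodings can be chosen measurably in $V$, because the error is continuous when a fixed recoding is conjugated by a rotation.

Let $G$ be a standard Gaussian $d\times k$ matrix with $N\times k$ blocks $G_i$. Put $B=G/\sqrt d$, with blocks $B_i$, and let $V$ be its range. Unless stated otherwise, probabilities include $B$. Two standard estimates are used [14]. For symmetric $A$ independent of $B$ and $0<\eta<1$, the Hanson–Wright inequality and a net give

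$$\Pr\Big(\big\|B^{\mathrm T}AB-\tfrac{\operatorname{tr}A}{d}I\big\|>\eta\|A\|\Big)\le2\cdot9^ke^{-c_0\eta^2d}.\tag{7}$$

In particular, $\|B^{\mathrm T}B-I\|\to0$ when $k=o(n)$. Chevet's inequality gives

$$\mathbb E\sup_{|t|=1}\|Gt\|_{\ell^3}\le C(\sqrt k+d^{1/3}).\tag{8}$$

Let $k\le n^{1-\varepsilon}$, and write $x=z+Bt$ with $z\in V^\perp$. Under $P$, let $\mu$ be the density of $z$, and call the conditional density $\pi_z\propto e^{-U_z}$ of $t$ the *profile*. Primes denote the same objects for $Q$. Comparison through profiles follows the theory of translation experiments [15].

The derivatives of $U_z$ at $t$ are

$$D_l(x)=\sum_{i=1}^n(B_i^{\mathrm T})^{\otimes l}\,\nabla^lS(x_i).$$

The summands are independent. They are centred for odd $l$, and also for $l=2$ after $j_pI$ is subtracted from $\nabla^2S$. The mean of $D_4$ has norm $O(k/n)$. Expanding the moments therefore gives

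$$\begin{gathered}\mathbb E|D_1|^2\le Ck,\qquad \mathbb E|D_2-j_pB^{\mathrm T}B|^2\le \frac{Ck^2}n,\\ \mathbb E|D_3|^2\le \frac{Ck^3}{n^2},\qquad \mathbb E|D_4|^4\le C\Big(\frac{k^4}{n^3}+\frac{k^2}{n^2}\Big)^2.\end{gathered}\tag{9}$$

Since $t=(B^{\mathrm T}B)^{-1}B^{\mathrm T}x$, one has $|t|=O_P(\sqrt k)$. A ball of radius $R\sqrt k$ has volume at most $(CR)^k$, so $-\log\pi_z(t)\le O_P(k)$. The upper bound on the Hessian gives $\pi_z\le C^k$. As $\mu(z)\pi_z(t)=P(x)\det(B^{\mathrm T}B)^{1/2}$, it follows that

$$-\log\mu(z)=nH[p]+O_P(\sqrt n+k).\tag{10}$$

## SI.2 Gaussian profiles

**Lemma 5.** *If $k=o(n^{2/3})$, there are centres $m(z)$ such that, for $x\sim P$, the distance $\mathrm{TV}(\pi_z,\mathcal N[m(z),D_2(x)^{-1}])$ tends to zero in probability. If $k=o(n^{1/2})$, the matrix $D_2(x)$ may be replaced by $j_pB^{\mathrm T}B$.*

*Proof.* Let $\mathcal B$ be the ball of radius $\sqrt k\log n$, so that $\pi_z(\mathcal B)\to1$. By (7), $\|D_2(x)-j_pI\|\to0$. By (8) and Hölder's inequality, $\nabla^2U_z$ is Lipschitz in operator norm with constant $O_P(n^{-1/2})$. Hence $\nabla^2U_z\to j_pI$ uniformly on $\mathcal B$.

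A density on a convex set whose potential has Hessian at least $j_pI/2$ satisfies Poincaré and logarithmic Sobolev inequalities with constants depending only on $j_p$ [16]. Let $\tilde\pi$ be $\pi_z$ conditioned on $\mathcal B$. Put $\bar D=\mathbb E_{\tilde\pi}\nabla^2U_z$, and choose $m$ so that $\nabla U_z-\bar D(t-m)$ has mean zero under $\tilde\pi$. Two applications of the Poincaré inequality and (9) give

$$\mathbb E_{\tilde\pi}|\nabla U_z-\bar D(t-m)|^2\le C\,\mathbb E_{\tilde\pi}|\nabla^2U_z-\bar D|^2\le C'\,\mathbb E_{\tilde\pi}|\nabla^3U_z|^2=O_P(k^3/n^2).\tag{11}$$

Because $|t|$ and $|D_1|$ are $O_P(\sqrt k)$, so is $|m|$. Thus $\gamma=\mathcal N[m,\bar D^{-1}]$ gives $\mathcal B$ mass tending to one. The left side of (11) is the relative Fisher information of $\tilde\pi$ with respect to $\gamma$ conditioned on $\mathcal B$. The logarithmic Sobolev and Pinsker inequalities yield $\mathrm{TV}(\pi_z,\gamma)\to0$.

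Finally, (11) gives $|D_2(x)-\bar D|\to0$ in probability. Two Gaussians with equal means and uniformly positive precisions are close in TV when the precisions are close in $|\cdot|$. This proves the first claim, and (9) gives the second. ∎

## SI.3 Necessity of the two inequalities

Updating is possible exactly when $P\otimes\omega$ is within $o(1)$ of a finite mixture $\sum_ow_oR_o$ of recoded copies $R_o$ of $Q\otimes\omega$. One direction follows by averaging the posteriors. For the other, use the likelihoods $w_oR_o/\sum_{o'}w_{o'}R_{o'}$.

**Entropy.** For $\eta>0$, the set where $P\otimes\omega\ge e^{-n(H[p]+\eta)}$ has probability tending to one and volume at most $e^{n(H[p]+\eta)}$. Its mass under any $R_o$ is at most $o(1)+e^{n(H[p]-H[q]+2\eta)}$, uniformly in $o$. Hence $H[q]\le H[p]$.

**Fisher information.** For a unit vector $e\in V$ and a density $R$ on $\mathbb R^{d+1}$, define

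$$\mathcal C_e[R]=\int_{e^\perp}\sup_\tau\int_{\tau-1}^{\tau+1}R(y+te)\,dt\,dy.$$

This functional is convex and Lipschitz in $L^1$. It is invariant under recodings, which translate each line parallel to $e$ and preserve volume on the space of such lines. Updating therefore requires $\mathcal C_e[P\otimes\omega]\le\mathcal C_e[Q\otimes\omega]+o(1)$.

For a random $e\in V$, Lemma 5 with $k=1$ gives $\mathcal C_e[P\otimes\omega]\to\Pr(|\zeta|\le\sqrt{j_p})$, where $\zeta$ is standard normal. Hence $j_p\le j_q$, proving Theorem 1(a). By symmetry, equivalence forces equality of both $H$ and $J$.

**Proportional dimension.** Lower $k$ so that $k/d\to\alpha\in(0,1)$. Let $p=\mathcal N[0,I_2]$, and let $q$ be Gaussian with precision $\operatorname{diag}(e^\eta,e^{-\eta})$, where $\eta>0$. Then $H[q]=H[p]$ and $J[q]>J[p]$.

Let $e$ be the normalised projection onto $V$ of a coordinate vector that has precision $e^{-\eta}$. The squared component of $e$ along that vector tends to $\alpha$, and the remainder is uniformly oriented. The precision of $Q$ along $e$ therefore tends to $\cosh\eta-\alpha\sinh\eta$, which is below one for small $\eta$. This violates the inequality for $\mathcal C_e$ and proves Theorem 1(c).

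## SI.4 Assembling recodings

**Lemma 6.** *Let $k\le n^{1-\varepsilon}$.*

*(i) Suppose that $H[q]\le H[p]$ and that kernels commuting with $V$ satisfy $\mathrm{TV}(KQ,P)\to0$. Then $p$ can be updated to $q$.*

*(ii) Suppose that $H[q]=H[p]$ and that $z\sim\mu$, $z'\sim\mu'$ can be coupled so that $\inf_\tau\mathrm{TV}(\pi_z,\pi'_{z'}(\cdot-\tau))\to0$ in probability. Then $p$ and $q$ are equivalent.*

*Proof.* (i) Partition $V^\perp$ into cubes so small that averaging over $z$ within cubes changes $P$ and $Q$ by $o(1)$. Each cube then has a single profile.

The kernel acts as $(z',t)\mapsto(z,t+\tau)$, where the law of $(z,\tau)$ depends only on $z'$. Call the triple formed by the source cube, the target cube and $\tau$ a *route*. After discarding a small mass and rounding shifts and probabilities, the route is uniform on a finite list, with repetitions allowed.

Up to $o(1)$, a sample of $Q$ is obtained by choosing a route, a uniform point of its source cube, and $t$ from the source profile. A sample of $P$ is obtained, up to $o(1)$, by choosing instead a uniform point of the target cube and adding $\tau$ to $t$. The second statement holds because $K$ and cube averaging both contract TV.

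Put $M=\lceil e^{n(H[p]-H[q])}\rceil$. Cut each source cube into equal slabs, one for each outgoing route. Cut each target cube into equal slabs, $M$ for each incoming route. Assign the incoming routes to distinct target slabs uniformly at random, and map source slabs to their targets by orientation-preserving affine maps.

Shrink the slabs slightly, so that they are disjoint closed boxes. Orientation-preserving embeddings of finitely many disjoint discs, with disjoint images, extend to a diffeomorphism in dimension at least two [17]. Let $g$ be such an extension to $V^\perp$, and extend the shifts to a smooth function $\tau(z')$. Then

$$\Psi(z',t,u)=\Big(g(z'),\ t+\tau(z'),\ \frac u{\det\nabla g(z')}\Big)$$

is a random recoding with finitely many values. Averaged over assignments, it reproduces the sampling rule for $P$.

On a route, $\det\nabla g$ equals the source density of $z'$ divided by $M$ times the target density of $z$. These discretised densities are within $o(1)$ of $\mu'$ and $\mu$ in TV, so they also satisfy (10). Hence $\log\det\nabla g=O_P(\sqrt n+k)=o_P(L)$. Multiplying $u$ by $a$ changes $\omega$ by at most $|\log a|/L$ in TV. The reservoir is therefore restored, and the mixture criterion of SI.3 applies.

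(ii) Form the routes from the coupling, using a nearly optimal shift for each pair of cubes. Now $M=1$, and each shifted profile is, on average, already close to the profile of its target cube. Any single assignment gives the required recoding. ∎

**Sufficiency in Theorem 3(a,b).** In case (a), couple $z$ and $z'$ independently. By Lemma 5, both profiles are close to translates of the same Gaussian. In case (b), couple the copies independently so that $\nabla^2S_p(x_i)=\nabla^2S_q(y_i)$. The matrices $D_2$ then coincide, and Lemma 5 applies again. Lemma 6(ii) concludes in both cases.

**Theorem 1(b).** If $J[q]>J[p]$, combine Theorem 2, proved below, with Lemma 6(i). If $J[q]=J[p]$ and $k=o(n^{1/2})$, use instead the kernel that draws $z\sim\mu$ and shifts $t$ by $m(z)-m'(z')$.

## SI.5 A replacement lemma

The following variant of Lindeberg's argument [18] allows each summand to subtract variance. Here $B$ is fixed, $r$ is a fixed integer, and $\max_i\|B_i\|\le\beta$ with $n\beta^{r+1}\to0$.

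Let $(w_i,A_i)$ be independent pairs, where the $A_i$ are uniformly bounded symmetric $N\times N$ matrices and $\mathbb E|w_i|^{r+1}\le C$. Given these pairs, draw

$$W\sim\mathcal N\Big[\sum_iB_i^{\mathrm T}w_i,\ cI-\sum_iB_i^{\mathrm T}A_iB_i\Big].\tag{12}$$

If the covariance is not positive definite, $W$ is a failure symbol. Define $W'$ in the same way from an independent family $(w_i',A_i')$.

**Lemma 7.** *Assume the following, uniformly in the indices.*

*(i) For $l\le r$, the coefficients of degree $l$ in the formal series $\mathbb E\exp(s\cdot w_i-\frac12s^{\mathrm T}A_is)$ differ from their primed counterparts by $O(\beta^{r+1-l})$.*

*(ii) For a fixed $c'>0$, with probability $1-o(1/n)$,*

$$\Sigma_m:=cI-\sum_{i<m}B_i^{\mathrm T}A_i'B_i-\sum_{i>m}B_i^{\mathrm T}A_iB_i\succeq c'I.$$

*Then $\mathrm{TV}(W,W')\to0$.*

*Proof.* Replace the pairs one at a time. At step $m$, condition on the other pairs and assume $\Sigma_m\succeq c'I$. Let $\gamma_\Sigma$ be the centred Gaussian density with covariance $\Sigma$. Up to a common translation, the conditional density of $W$ is the value at $h=1$ of

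$$h\mapsto\gamma_{\Sigma_m-h^2B_m^{\mathrm T}A_mB_m}(\cdot-hB_m^{\mathrm T}w_m).$$

By Fourier transformation, its Taylor coefficients at $h=0$ are the homogeneous parts of $\exp(s\cdot w_m-\frac12s^{\mathrm T}A_ms)$, with $s=-B_m\nabla$, applied to $\gamma_{\Sigma_m}$.

A derivative of order $l$ along the rows of $B_m$ has $L^1$ norm at most $C_l\beta^l$ on any Gaussian with covariance at least $c'I/2$. The Taylor remainder after degree $r$ is thus $O(\beta^{r+1}(1+|w_m|)^{r+1})$ in $L^1$. By (i), the expected Taylor polynomials differ by $O(\beta^{r+1})$. Summing over $m$ proves the claim. ∎

## SI.6 Conversion between noise models

This section proves Theorem 2. The input is a sample $y$ from $Q(\cdot-B\theta)$, with $\theta$ unknown. Take $\varepsilon<1$, put $\beta=n^{-\varepsilon/3}$, and fix $r\ge3$ with $n\beta^{r+1}\to0$. Fix an integer $\ell$ such that $j_*:=(1-2/\ell)j_q>j_p$. Indices congruent to $0$ or $1$ modulo $\ell$ are *reserved*.

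**Step 1: localisation.** Let $\theta_0$ be the least-squares estimate from the indices congruent to $0$. Put $\vartheta=\theta-\theta_0$ and $\delta_i=B_i\vartheta$.

With probability tending to one, $\max_i\|B_i\|\le Cn^{-\varepsilon/2}$. By (7), each $\delta_i$ is a linear combination of independent centred noises with coefficient norm $O(\|B_i\|)$. The noises have all moments, so the Marcinkiewicz–Zygmund inequality and a union bound give $\max_i|\delta_i|\le\beta$ with probability tending to one.

Condition on these data and subtract $B\theta_0$. It suffices to simulate $P(\cdot-B\vartheta)$ from the remaining residuals, uniformly over $\vartheta$ with $\max_i|\delta_i|\le\beta$. Adding $B\theta_0$ to the output then gives a kernel that commutes with $V$.

**Step 2: a weak Gaussian observation.** The derivatives of any probability density are linearly independent, as its Fourier transform shows. Hence there are test functions $\varphi_\alpha$ with

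$$\int\varphi_\alpha(y)\,q(y-\delta)\,dy=\delta^\alpha+O(|\delta|^{r+1}),\qquad 1\le|\alpha|\le r.\tag{13}$$

Let $\gamma$ be the standard Gaussian density on $\mathbb R^N$. Choose bounded $\psi_\alpha$ such that $\gamma\psi_\alpha$ and $(-\partial)^\alpha\gamma/\alpha!$ have the same moments up to order $r$. For each index congruent to $1$, draw $w_i$ from

$$\gamma(w)\Big[1+\sum_\alpha b^{|\alpha|}\varphi_\alpha(y_i)\psi_\alpha(w)\Big].$$

This is a probability density for a small fixed $b>0$. This step resembles the reductions in [11].

Up to order $r$, the moments of $w_i$ match those of $\mathcal N[b\delta_i,I]$ within $O(\beta^{r+1})$. Put $\Gamma=\sum_{i\equiv1}B_i^{\mathrm T}B_i$, which tends to $I/\ell$ in operator norm. By Lemma 7 with $A_i=0$, the vector $\sum_{i\equiv1}B_i^{\mathrm T}w_i$ plus standard Gaussian noise is within $o(1)$ of $\mathcal N[b\Gamma\vartheta,I+\Gamma]$.

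This Gaussian observation has Fisher matrix at least $\kappa I$, for a fixed $\kappa>0$. Applying a linear map and adding noise produces from it any linear Gaussian observation of $\vartheta$ with Fisher matrix at most $\kappa I$.

**Step 3: completion to an exponential family.** Apply (13) to $\gamma$. For every sufficiently small $\xi\in\mathbb R^N$, it yields a function $0\le\chi_\xi\le2$ with

$$\int\chi_\xi(y)\,\gamma(y-s)\,dy=e^{\xi\cdot s}+O(|s|^{r+1}).$$

Choose such points $\xi_1,\dots,\xi_{m_0}$ so that the degree-$r$ Taylor polynomials of $e^{\xi_m\cdot s}$ span all polynomials of degree at most $r$. Fix $0<\eta<\kappa/(6m_0)$.

For one datum $x\sim p(\cdot-\delta)$,

$$\log\frac{p(x-\delta)}{p(x)}=v\cdot\delta-\tfrac12\delta^{\mathrm T}A\delta-R_x(\delta)+O(|\delta|^{r+1}).$$

Here $v=\nabla S(x)$, $A=\nabla^2S(x)$, and $R_x$ contains the terms of degrees $3$ to $r$. Its coefficients and the remainder are bounded uniformly in $x$.

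For large $\rho$, the polynomial $\eta^{-1}\rho^2R_x(s/\rho)$ has coefficients $O(1/(\eta\rho))$. Hence a fixed $\rho$ and weights $\lambda_m(x)\in[\frac12,\frac32]$ can be chosen with

$$\eta\rho^{-2}\sum_m(\lambda_m(x)-1)e^{\rho\xi_m\cdot\delta}=-R_x(\delta)+O(|\delta|^{r+1}).$$

Given $x$, append independent Poisson counts $Y_m$ with means $\eta\rho^{-2}\lambda_m(x)e^{\rho\xi_m\cdot\delta}$. Put

$$w=v+\rho\sum_mY_m\xi_m,\qquad \Lambda(\delta)=\eta\rho^{-2}\sum_m(e^{\rho\xi_m\cdot\delta}-1).$$

The log-likelihood ratio of $(x,Y)$ relative to $\delta=0$ is then

$$w\cdot\delta-\tfrac12\delta^{\mathrm T}A\delta-\Lambda(\delta)+O(|\delta|^{r+1}),\tag{14}$$

uniformly in the data. The function $\Lambda$ does not depend on the belief.

Perform this construction, with a common $\rho$, for two experiments. The *target* has a $p$-datum at every index. The *source* has a $q$-datum at each unreserved index, and only counts, with $v=A=R_x=0$, at reserved indices.

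In each experiment, put $c=j_*+\kappa/4$ and $\Sigma=cI-\sum_iB_i^{\mathrm T}A_iB_i$. Append a final observation $g\sim\mathcal N[\Sigma\vartheta,\Sigma]$, declaring failure if $\Sigma$ is not positive definite. Outside failure, the total likelihood ratio is

$$\exp\Big\{T\cdot\vartheta-\frac c2|\vartheta|^2-\sum_i\Lambda(\delta_i)+o(1)\Big\},\qquad T=\sum_iB_i^{\mathrm T}w_i+g.\tag{15}$$

By (7) and Hoeffding's inequality, $\Sigma$ is close in operator norm to $\kappa I/4$ for the source and to $(c-j_p)I$ for the target. The reserved indices are evenly spaced, so every hybrid matrix in Lemma 7(ii) is at least $\kappa I/8$. These statements fail with exponentially small probability, also conditionally on all $B$ outside an event of vanishing probability. They are uniform in $\vartheta$, since shifting the data changes each $A_i$ by $O(\beta)$.

**Step 4: the two statistics have asymptotically the same law.** Under $\vartheta$, the vector $T-c\vartheta$ has the form (12), with pairs $(w_i-A_i\delta_i,A_i)$. The likelihood ratio of $\delta_i+s$ relative to $\delta_i$ has mean one. Thus (14) gives, for $|s|\le\beta$,

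$$\mathbb E\exp\Big\{s\cdot(w_i-A_i\delta_i)-\tfrac12s^{\mathrm T}A_is\Big\}=e^{\Lambda(\delta_i+s)-\Lambda(\delta_i)}+O(\beta^{r+1})$$

in both experiments. The $w_i$ have uniformly bounded exponential moments, so the left side differs from its degree-$r$ Taylor polynomial by $O(\beta^{r+1})$.

The two Taylor polynomials therefore differ by $O(\beta^{r+1})$ on the ball of radius $\beta$. Equivalence of norms on polynomials gives condition (i) of Lemma 7. Consequently, the two laws of $T$ are within $o(1)$ of each other.

**Step 5: simulation.** The appended source observations can be generated from Step 2, which is independent of the unreserved data.

For each pair $(i,m)$, take a Poisson number, with mean $3\eta\rho^{-2}$, of independent observations $\mathcal N[\rho\delta_i,I]$. Accept each with probability $\lambda_m\chi_{\xi_m}/3$. The accepted count is Poisson with the required mean up to $O(\beta^{r+1})$, so the total TV error is $o(1)$.

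With probability tending to one, at most $\log n$ observations are requested at each index. By (7), their joint Fisher matrix then tends to $3m_0\eta I\prec\kappa I/2$. The observation $g$ has Fisher matrix $\Sigma\preceq\kappa I/2$. Step 2 supplies all these observations jointly.

Compute $T$ from the source. Draw target data from their conditional law given this value of $T$, under $\vartheta=0$ and no failure. By (15), this kernel reproduces the target law under $\vartheta$ up to $o(1)$ when supplied with the target statistic. By Step 4, it does so with the source statistic as well. Discarding the appended observations leaves a sample within $o(1)$ of $P(\cdot-B\vartheta)$. This proves Theorem 2. ∎

## SI.7 Recodings preserve derivatives along the causes

**Lemma 8.** *Let $p$ and $q$ be equivalent, with $k\le n^{2/3}$. Conditionally on $B$, there are couplings of $X\sim P$ and $Y\sim Q$ such that $|D_l^p(X)-D_l^q(Y)|\to0$ in probability for $l=2,3$.*

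*Proof.* Let $R=\Psi_\#(P\otimes\omega)$ and $R'=Q\otimes\omega$. Put $\nu=\sqrt{RR'}$, and put $f=\log(R/R')$ where $\nu>0$. That set is a union of complete fibres parallel to $V$. Let $a_l$ be the $L^2(\nu)$ norm of $\nabla_t^lf$.

Since $(\sqrt R-\sqrt{R'})^2=4\nu\sinh^2(f/4)$, one has $a_0^2\le8\,\mathrm{TV}(R,R')\to0$. For $l\ge1$, the defining properties of a recoding give

$$\nabla_t^lf=D_l^q-D_l^p\circ\Psi^{-1}.$$

By Cauchy–Schwarz, each $a_l$ is bounded by the $L^4$ norms of $D_l^p$ under $P$ and of $D_l^q$ under $Q$. All are finite, and (9) gives $a_4\to0$.

On each fibre, $\nu=e^{-U}$ with $\nabla^2U\preceq C^2I$. Put $\mathcal L=\Delta-\nabla U\cdot\nabla$. For compactly supported $h$, integration by parts gives

$$\int|\nabla h|^2\nu=-\int h\,\mathcal Lh\,\nu,\qquad \int(\mathcal Lh)^2\nu\le\int\big(|\nabla^2h|^2+C^2|\nabla h|^2\big)\nu.$$

Combine these by Cauchy–Schwarz, remove the support condition with cutoffs, and apply the result to the components of $\nabla_t^{l-1}f$. Summing over components and fibres yields

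$$a_l^2\le a_{l-1}(a_{l+1}+Ca_l),\qquad l=1,2,3.\tag{16}$$

When $a_0=a_4=0$, these inequalities force $a_1=a_2=a_3=0$. Homogeneity and compactness therefore give $a_1+a_2+a_3\le C'(a_0+a_4)\to0$. Since $\nu\ge\min(R,R')$, the maximal coupling of $R$ and $R'$ has the stated property. ∎

## SI.8 Recovering single-copy curvature

Suppose that $p$ and $q$ are equivalent, so that $j_p=j_q=j$. Pass to a subsequence and lower $k$. In case (b) of Theorem 3, take $k=\lfloor c\sqrt n\rfloor$ and $l=2$. In case (c), take $k=\lfloor cn^{2/3}\rfloor$ and $l=2,3$. Here $0<c\le1$ is fixed.

Put $a_i^{(2)}=\nabla^2S_p(X_i)-jI$ and $a_i^{(3)}=\nabla^3S_p(X_i)$, and define

$$Z_l^p=k^{-l/2}\sum_i(G_i^{\mathrm T})^{\otimes l}a_i^{(l)}.$$

Define $Z_l^q$ likewise from $Y$. Lemma 8 gives $|Z_l^p-Z_l^q|=(d/k)^{l/2}o_P(1)=o_P(\sqrt n)$.

For symmetric tensors $Z$ of order two or three, respectively, define the linear estimators

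$$\mathcal R_iZ=k^{-1}\big(G_iZG_i^{\mathrm T}-(\operatorname{tr}Z)I\big),\qquad \mathcal R_iZ=k^{-3/2}G_i^{\otimes3}Z.$$

Each entry has the form $\langle F_i,Z\rangle$, where the $F_i$ are independent. Gaussian moment formulae give $\mathbb E|F_i|^2\le C$ and $\mathbb E\langle F_i,Z\rangle^2\le C|Z|^2/k^2$. Symmetrisation and the contraction principle [19] bound

$$\mathbb E\sup_{|Z|\le1}\sum_i|\langle F_i,Z\rangle|\le\frac{Cn}k+4\,\mathbb E\Big|\sum_i\epsilon_iF_i\Big|\le C'\sqrt n,$$

where the $\epsilon_i$ are independent signs. Therefore

$$\frac1n\sum_i|\mathcal R_iZ_l^p-\mathcal R_iZ_l^q|\to0\quad\text{in probability}.\tag{17}$$

Each of $X$ and $Y$ is separately independent of $G$, so the laws of the two estimators do not depend on $i$. By (17), their limiting laws agree, jointly over the values of $l$ under consideration.

The term of index $i$ in $Z_l^p$ contributes $a_i^{(l)}+o_P(1)$ to $\mathcal R_iZ_l^p$, because $G_iG_i^{\mathrm T}/k\to I$. Given $G_i$, the other $n-1$ contributions are independent of $a_i^{(l)}$ and of each other. They are centred, since $\mathbb E\operatorname{tr}a^{(2)}=0$ and Gaussian moments of odd order vanish. Each is $k^{-l/2}$ times a variable with bounded fourth moment.

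In case (c), their total variance is $O(n/k^2)\to0$. The joint laws of $(\nabla^2S,\nabla^3S)$ therefore agree.

In case (b), each contribution multiplied by $k$ tends in law to $Ma^{(2)}M^{\mathrm T}-(\operatorname{tr}a^{(2)})I$, where $M$ is an independent standard Gaussian $N\times N$ matrix. The central limit theorem gives

$$\mathcal R_iZ_2^p\ \Rightarrow\ a^{(2)}+c^{-1}\sigma_p\,\Xi,\qquad\sigma_p^2=\mathbb E|a^{(2)}|^2.$$

Here $\Xi$ is an independent symmetric Gaussian matrix, with variance two on the diagonal and one off it. The second moment of this limit is $\sigma_p^2(1+c^{-2}\mathbb E|\Xi|^2)$, so $\sigma_p=\sigma_q$. Dividing characteristic functions by their common Gaussian factor shows that the Hessian laws agree. This completes Theorem 3(b) and the first assertion of Theorem 3(c).

## SI.9 Rigidity of analytic beliefs

If $p$ is Gaussian, equality of the Hessian laws makes $q$ a translate of $p$. Otherwise, put $A_p=\nabla^2S_p$ and $\mathbf a_p=(A_p,\nabla A_p)$. By analyticity, $\nabla A_p$ is injective outside a null set. By equality of the laws, so is $\nabla A_q$.

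For almost every $x$, the following holds for all $y$:

$$\mathbf a_p(x)=\mathbf a_q(y)\quad\Longrightarrow\quad A_p(x+\cdot)=A_q(y+\cdot).\tag{18}$$

To see this, cover the set where $\nabla A_q$ is injective by countably many open sets $O$. Choose them so that, for some linear map $\Pi$ into $\mathbb R^N$, the map $\Pi A_q|_O$ is an analytic diffeomorphism onto its image. A matching point $y\in O$ equals $h(x)$, where $h=(\Pi A_q|_O)^{-1}\circ\Pi A_p$.

On each component of the domain of $h$, the identity $\mathbf a_p=\mathbf a_q\circ h$ holds either on a null set or everywhere. In the latter case, differentiating $A_p=A_q\circ h$ and using injectivity gives $\nabla h=I$. Analytic continuation proves (18).

Equality of the laws supplies a matching $y$ for almost every $x$. After translating $q$, one therefore has $A_p=A_q=A$, and so $q\propto p\,e^{-b\cdot x}$ for some $b$.

The group $\mathcal T$ of periods of $A$ is discrete, because $A$ is locally injective somewhere. By (18) with $q=p$, the fibres of $\mathbf a_p$ are the $\mathcal T$-orbits outside an invariant null set. Thus $\mathbf a_p$ induces an injective Borel map on the quotient, and equality of its laws gives

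$$\sum_{\tau\in\mathcal T}p(x+\tau)=\sum_{\tau\in\mathcal T}q(x+\tau)\quad\text{almost everywhere}.$$

For each period, $p(x+\tau)/p(x)=e^{-b_\tau\cdot x-c_\tau}$. After division by $p(x)$, both sides are Laplace transforms of positive atomic measures. They are finite almost everywhere, hence everywhere by convexity, so the two measures coincide.

The measure on the right has an atom at $b$, from $\tau=0$. Hence $b=b_\tau$ for some period $\tau$, and $q=p(\cdot+\tau)$. The converse is immediate, since translations are recodings. This completes Theorem 3. ∎

## SI.10 Completeness of the information potential

Dilation preserves $\Phi$ and can be used to match $J$. Once $J$ is matched, equality of $\Phi$ is the same as equality of $H$. Corollary 4(a) thus follows from Theorem 3(a).

For part (b), truncate each component of $Q_n$ to the cylinder of radius $n/2$ around its centre, measured in $V^\perp$. This changes $Q_n$ by $o(1)$ in TV and makes the components disjoint. Every profile is then a translate of $\mathcal N[0,\sigma^2(B^{\mathrm T}B)^{-1}]$, and the total surprisal is

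$$\log M_n+\frac{nN}2\log(2\pi e\sigma^2)+O_P(\sqrt n).$$

The arguments of SI.3 and Lemma 6(ii) use only the Gaussian profiles and this concentration of surprisal. The former, applied in both directions, force $\sigma^{-2}=j_p$ and

$$\frac1n\log M_n\to H[p]-\frac N2\log\frac{2\pi eN}{J[p]}=\Phi[p].$$

Conversely, Stam's inequality gives $\Phi[p]\ge0$, so $M_n=\lceil e^{n\Phi[p]}\rceil$ satisfies $\log M_n=n\Phi[p]+O(1)$. Estimate (10) then holds for $Q_n$ with the same entropy as for $P$, and Lemmas 5 and 6(ii) supply the recoding. ∎
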